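\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbf{#1}\enspace}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{n-1}}
\newcommand{\tail}{\overline\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{The Connectivity Threshold of the Negative Spherical Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The negative spherical perceptron asks for a unit vector in $\R^n$ that
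classifies $\alpha n$ randomly labeled Gaussian points with margin at least
$-\kappa<0$. It is a standard minimal model for mode connectivity in nonconvex
learning. We prove that its solution set is connected, and has trivial homotopy
groups up to a degree linear in $n$, whenever $\alpha<(2/e)e^{\kappa^2/2}$. This
density is sharp, including its constant, as $\kappa\to\infty$. Above it the
solution set has exponentially many components, and we determine the exponent up
to an additive error that vanishes with large $\kappa$. The same density is the
threshold for spurious local optima of the margin. Uniform sampling does not
detect this transition: one component holds almost all of the volume up to a
density larger by a factor of order $\kappa$, and the volume shatters after a
further constant factor. The upper bounds count the critical faces of a random
polytope. The lower bounds use a second moment argument for local optima that
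survive perturbation of the data.
\end{abstract}

\section{Introduction}
Independently trained neural networks can usually be joined by a path of low
training loss~\cite{DVSH18,GIPVW18}. A common explanation is that the parameters
fitting the data form one connected set once the model is sufficiently
overparameterized. The simplest nonconvex model in which this explanation can be
tested is the spherical perceptron with a negative
margin~\cite{FP16,FPSUZ17,MZZ24}. Its data are $m=\lfloor\alpha n\rfloor$
standard Gaussian vectors in $\R^n$ with independent uniform labels. A solution
is a unit vector with margin at least $-\kappa$ on every example, where
$\kappa>0$. After the signs are absorbed into the data, the solution set is
\[
 S_\kappa=\{w\in\Sph:M(w)\le\kappa\},\qquad M(w)=\max_{i\le m}\ip{x_i}{w},
\]
where $x_1,\ldots,x_m$ are independent standard Gaussian vectors.

At a nonnegative margin the solution set is spherically convex. At a negative
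margin it is the complement of $m$ caps smaller than hemispheres, and it can fall
apart. The question of when it does so has been studied in statistical physics.
Annesi et al.~\cite{ALLMPPS23} use the replica method to find a connected,
star-shaped set of typical solutions at low density, and they observe numerically
that this structure breaks down at higher density. Kent-Dobias~\cite{KD26} infers
the existence of at least two topological regimes from counts of spheres placed in
the solution set. We know of no earlier rigorous result that locates the loss of
connectivity or counts the components.

\subsection{Main results}
Let $\Phi$ be the standard normal distribution function and $\tail=1-\Phi$. Put
\[
 \alpha_0(\kappa)=\frac2e\,e^{\kappa^2/2},\qquad \lambda=\alpha\tail(\kappa).
\]
We call $\lambda$ the \emph{load}; a fixed unit vector violates about $\lambda n$
constraints. The first theorem holds at every negative margin.

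\begin{theorem}[Connected phase]\label{thm:connected}
For every $\kappa>0$ and $0<\alpha<\alpha_0(\kappa)$ there is $c>0$ such that, for
large $n$, the following hold with probability at least $1-e^{-cn}$. The set
$S_\kappa$ is nonempty and path connected, its homotopy groups vanish in all
degrees at most $cn$, and it contains every local minimum of $M$.
\end{theorem}

Write $N(S_\kappa)$ for the number of connected components. For $\alpha>1$ define
\begin{equation}\label{eq:Sigma}
 \Sigma(\alpha,\kappa)=\alpha\ln\alpha-(\alpha-1)\ln(\alpha-1)-\ln2
 -\frac{\kappa^2}2+(\alpha-1)\ln\Phi(\kappa).
\end{equation}

\begin{theorem}[Number of components]\label{thm:count}
For every $\delta>0$, all sufficiently large $\kappa$, and every $\alpha>2$, with
high probability
\[
 \Bigl|\frac1n\ln\bigl(1+N(S_\kappa)\bigr)-\max\{\Sigma(\alpha,\kappa),0\}\Bigr|
 \le\delta .
\]
In particular, for large $\kappa$ the set $S_\kappa$ has exponentially many
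components whenever
\[
 (1+\delta)\,\alpha_0(\kappa)\le\alpha\le\ln\kappa/\tail(\kappa).
\]
The upper bound on $N(S_\kappa)$ holds for every $\kappa>0$.
\end{theorem}

Thus connectivity is lost at density $(2/e+o(1))e^{\kappa^2/2}$, which corresponds
to a load of order $1/\kappa$. For comparison, Montanari, Zhong, and
Zhou~\cite{MZZ24} show that linear programming finds solutions up to load
$1+o(1)$, and that solutions exist up to load $(1+o(1))\ln\kappa$. The solution
set therefore disconnects well inside the tractable phase. The components in our
lower bound are separated from the rest of $S_\kappa$ by barriers of order $n$ in
the squared hinge loss (Proposition~\ref{prop:caps}).

\subsection{Obstacles to the lower bound}
The function $\Sigma$ comes from a first moment count of local minima of $M$. Three
difficulties separate this count from a count of components.

First, a local minimum below level $\kappa$ need not lie in a component of its own.
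It has $n$ active constraints, and the barrier that they create may vanish as $n$
grows. We count configurations with slightly more than $n$ nearly active
constraints. Their barriers do not vanish, and the additional constraints cost
$o(1)$ in the exponent.

Second, the constant $2/e$ includes a factor $2^{-n}$, the price of requiring all
Lagrange multipliers to be positive. We must control the correlation between these
requirements at two minima that share constraints. We do this by making the
multipliers part of the object being counted.

Third, our second moment bound gives only an exponentially small probability of
success, and the number of components is not a Lipschitz function of the data. We
use Gaussian concentration to find a nearby favorable instance. Its barriers
survive the perturbation, and its solutions can be repaired.

\subsection{Further results}
The density $\alpha_0$ is also where local optimization of the margin can first get
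stuck. On the other hand, a small relaxation of the margin always restores
connectivity.

\begin{corollary}[Local optima and barriers]\label{cor:local}
For every $\delta>0$ and all sufficiently large $\kappa$, the following hold with
high probability.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\alpha\ge(1+\delta)\alpha_0(\kappa)$, then $M$ has exponentially many
local minima outside $S_\kappa$.
\item For every $\alpha$, any two points of $S_\kappa$ are joined by a path in
$S_{\kappa+\Delta}$, where $\Delta=(\ln\kappa+\ln\ln\kappa+2)/\kappa$.
\end{enumerate}
\end{corollary}

Typical solutions disconnect much later, at a load of order one.

\begin{theorem}[Giant component and shattering]\label{thm:typical}
There is an absolute constant $C$ such that, for all sufficiently large $\kappa$,
the following hold with high probability.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\lambda\le1/3$, one component contains all but a fraction
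$e^{-n/\kappa^4}$ of the volume of $S_\kappa$.
\item If $C\le\lambda\le\ln\kappa$, every component contains at most a fraction
$e^{-n/2}$ of the volume of $S_\kappa$.
\end{enumerate}
\end{theorem}

\subsection{Relation to earlier work}
Rigorous work on the negative perceptron has addressed capacity~\cite{MZZ24},
algorithms~\cite{ES22,MZZ24}, and, recently, the free energy and the jamming
point~\cite{OAI26}. The geometric predictions of~\cite{ALLMPPS23,BMPZ23} concern
solutions sampled at various margins. Theorem~\ref{thm:typical}(a) confirms, at
large $\kappa$, that typical solutions are connected at low load.
Theorem~\ref{thm:count} shows that this does not imply that the whole set is
connected. With binary weights the situation is different, since typical solutions
are isolated at every positive density~\cite{PX21,ALS21,GL26}.

Several of our tools come from other settings. B\"urgisser, Cucker, and
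Lotz~\cite{BCL10} bound the probability that random caps fail to cover a sphere by
a first moment over the same local optima. Our decomposition of a polytope into
intervals of faces is a form of the discrete Morse theory of Bauer and
Edelsbrunner~\cite{BE17}. Bobrowski and Weinberger~\cite{BW17} use counts of
critical points to control the homology of random unions of balls in fixed
dimension. For arbitrary sign matrices, Zhang~\cite{Zhang26}, building on Frick et
al.~\cite{FHMNV26}, bounds Morse indices to obtain highly connected sets of vectors
that have small correlation with all rows. The second moment method was applied to
the negative perceptron in~\cite{MZZ24}. Combining a weak second moment bound with
concentration goes back to Frieze~\cite{Frieze90}, and the planting argument for
typical solutions follows Achlioptas and Coja-Oghlan~\cite{ACO08}.

\subsection{Organization}
Section~\ref{sec:defs} collects notation and standard inequalities,
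Section~\ref{sec:overview} describes the proofs, and Section~\ref{sec:open} states
what remains open. Part~\ref{part:upper} proves Theorem~\ref{thm:connected} and the
upper bound of Theorem~\ref{thm:count}. Part~\ref{part:lower} proves the lower bound
and Corollary~\ref{cor:local}. Part~\ref{part:typical} proves
Theorem~\ref{thm:typical}.

\section{Definitions and basic comparisons}\label{sec:defs}
Let $X$ be the $m\times n$ matrix with rows $x_i$. Inequalities between vectors and
scalars, and positive parts, are taken coordinatewise. We write $|\cdot|$ for the
Euclidean norm, $\varphi$ for the normal density, and $\vol$ for the uniform
probability measure on $\Sph$. Radii of caps are angles. A space is $j$-connected if
it is nonempty and path connected and its homotopy groups vanish in degrees at most
$j$.

``With high probability'' refers to $n\to\infty$ with $\alpha$ and $\kappa$ fixed.
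The symbol $o(1)$ denotes a quantity that tends to zero as $\kappa\to\infty$,
uniformly over the stated range of the other variables, provided that $n$ is large
in terms of $\alpha$ and $\kappa$.

We have $\tail(\kappa)\le\varphi(\kappa)/\kappa$ and
$\tail(\kappa)=(1+o(1))\varphi(\kappa)/\kappa$. Hence, for large $\kappa$,
\begin{equation}\label{eq:A}
 A:=\alpha/\alpha_0(\kappa)\quad\text{satisfies}\quad
 3\kappa\lambda\le A\le4\kappa\lambda .
\end{equation}
The first two terms of~\eqref{eq:Sigma} sum to a number between
$\ln(e\alpha)-1/\alpha$ and $\ln(e\alpha)$. Thus
$\Sigma\le\ln A-(\alpha-1)\tail(\kappa)$. For large $\kappa$, positivity of $\Sigma$
therefore forces $A\ge1$ and $\lambda\le2\ln\kappa$, and in this range
\begin{equation}\label{eq:Sigma-approx}
 \Sigma(\alpha,\kappa)=\ln A-\lambda+o(1).
\end{equation}

We use the following standard facts. Here $G$ is a standard Gaussian vector and
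$\Gamma$ is an $N\times d$ matrix of independent standard normal entries.
\begin{enumerate}[label=(F\arabic*)]
\item For $b\ge a\ge0$, we have $\tail(b)\le\tail(a)e^{-(b^2-a^2)/2}$.
\item An $L$-Lipschitz function of $G$ exceeds its mean by $s$ with probability at
most $e^{-s^2/(2L^2)}$. For a Borel set $\mathcal A$,
$\PP(G\in\mathcal A)\,\PP(\operatorname{dist}(G,\mathcal A)\ge s)\le e^{-s^2/4}$
\cite{Ledoux01}.
\item For $N\ge d$, all singular values of $\Gamma$ are within $\sqrt d+s$ of
$\sqrt N$, except with probability $2e^{-s^2/2}$~\cite{DS01}. For $N\ge d\ge2$, the
least singular value is at most $s$ with probability at most
$\bigl(es\sqrt N/(N-d+1)\bigr)^{N-d+1}$ \cite[Proposition A.3]{HMT11}.
\item For a nonempty closed set $K$ of unit vectors in $\R^d$,
$\E\min_{\mu\in K}|\Gamma\mu|\ge\sqrt{N-1}-\E\max_{\mu\in K}\ip G\mu$
\cite{Gordon88}.
\item The Gaussian measure of an intersection of symmetric slabs is at least the
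product of their measures~\cite{Sidak67}. If $K=-K$, then
$\PP(G\in v+K)\ge e^{-|v|^2/2}\PP(G\in K)$.
\end{enumerate}

\section{Overview of the proofs}\label{sec:overview}
After scaling, $S_\kappa$ is the intersection of the polyhedron $P=\{p:Xp\le1\}$
with the sphere of radius $1/\kappa$. Its topology changes when this sphere passes
the point nearest to the origin on certain faces of $P$. Such a critical face with
$k$ active constraints contributes a cell of dimension $n-k$. When $k$ is close to
$n$, there are about $(e\alpha)^n$ choices of constraints. The multipliers are all
positive with probability about $2^{-n}$, and the face occurs at a level above
$\kappa$ with probability about $e^{-n\kappa^2/2}$. The product is
$(\alpha/\alpha_0)^n$, which gives Theorem~\ref{thm:connected}.

For the lower bound we count \emph{witnesses}. A witness consists of a solution $w$,
a set of $(1+1/\kappa)n$ nearly active constraints, and positive weights that balance
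the components of these constraints orthogonal to $w$. Every direction away from $w$
then increases many of these constraints, so $w$ is enclosed by a small sphere of
nonsolutions. The second moment of the number of witnesses exceeds the squared first
moment by at most $\exp(e^{-\kappa}n)$. This loss is small enough to be absorbed by
the stability of a witness, which is polynomial in $1/\kappa$.

For typical solutions, we observe that a direction $y$ selects a component whenever
some $p$ with $Xp\le\kappa$ has $\ip py>1$. This choice is locally constant in $y$. At
low load it is defined along the whole geodesic from a typical solution to a fixed
axis. At high load, the nearly active constraints enclose a typical solution.

\section{Summary and open questions}\label{sec:open}
At large negative margin, the solution set disconnects at load of order $1/\kappa$,
its volume shatters at load of order one, and it disappears at load of order
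$\ln\kappa$. Our determination of the first transition is asymptotic in $\kappa$. At
a fixed moderate $\kappa$ we prove only Theorem~\ref{thm:connected} and the upper
bound on the number of components, and the exact threshold there is open. We locate
the second transition up to a constant factor. Does the giant component disappear at
a sharp load, and what is its limit as $\kappa\to\infty$?

\part{The connected phase}\label{part:upper}

\section{From critical sets to connectivity}
This section reduces the topology of $S_\kappa$ to a list of subsets of the
constraints. Let $P=\{p\in\R^n:Xp\le1\}$. Almost surely, any $n$ or fewer of the
$x_i$ are linearly independent, and no $n+1$ of the hyperplanes $\ip{x_i}p=1$ have a
common point. For $U\subseteq[m]$ with $|U|\le n$, let
\[
 p_U=\sum_{i\in U}\mu_i^Ux_i
\]
be the shortest solution of $\ip{x_i}p=1$, $i\in U$. Each $\mu^U_i$ is a nonzero
rational function of $X$, so almost surely none of them vanishes. We assume these
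properties throughout. They imply that the constraints active at $p_U$ are exactly
those in $U$.

\begin{definition}[Critical set]
The \emph{height} of $U$ is $h_U=1/|p_U|$, with $h_\varnothing=\infty$. The set $U$ is
\emph{critical} if $p_U\in P$ and $\mu^U_i>0$ for every $i\in U$.
\end{definition}

\begin{lemma}[Critical sets control the topology]\label{lem:morse}
Let $\kappa>0$ and $j\ge0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If every critical set of height above $\kappa$ has size at most $n-j-2$, then
$S_\kappa$ is $j$-connected.
\item $N(S_\kappa)-1$ is at most the number of critical sets of size $n-1$ and height
above $\kappa$.
\item Every local minimum of $M$ with value $h>0$ equals $hp_U$ for a critical set
$U$ of size $n$ and height $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
\proofstep{A subcomplex equivalent to $S_\kappa$.}
Let $B$ be the open ball of radius $1/\kappa$ about the origin, and let
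$Q=P\cap[-2/\kappa,2/\kappa]^n$. Since $Q$ is convex and contains the origin,
$Q\setminus B$ deformation retracts radially onto $Q\cap\partial B=S_\kappa/\kappa$.
Let $Q_0$ be the union of the faces of $Q$ that miss $B$. Treat the other faces $F$,
including $Q$, in order of decreasing dimension. Choose a point of $B$ in the relative
interior of $F$, and push $F\setminus B$ radially away from it to $\partial F$. A ray
that has left $B$ does not return to it. These pushes therefore give a deformation
retraction of $Q\setminus B$ onto $Q_0$, and $Q_0\simeq S_\kappa$.

\proofstep{Intervals of faces.}
Let $p\in Q\cap B$, and let $U$ be its set of active constraints. Near $p$ the
polytope $Q$ is cut out by these linearly independent constraints. The faces
containing $p$ are thus indexed by the sets $\sigma\subseteq U$ of constraints active
on them, and $\dim F_\sigma=n-|\sigma|$. By the optimality conditions, $p$ is the point
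of $F_\sigma$ nearest to the origin exactly when $p=\sum_{i\in U}\mu_ix_i$ with
$\mu_i\le0$ for $i\notin\sigma$. Equivalently,
\[
 p=p_U,\qquad L_U\subseteq\sigma\subseteq U,\qquad
 \text{where }L_U=\{i\in U:\mu^U_i>0\}.
\]
Grouping the faces that meet $B$ by their nearest points gives one such interval for
each $U$ with $p_U\in P$ and $h_U>\kappa$.

\proofstep{Adding the intervals.}
Add the intervals to $Q_0$ in order of decreasing $|p_U|$. Consider a face of a member
of the interval of $U$. Either it contains $p_U$ and belongs to the same interval, or
it is strictly farther from the origin and is already present. So each step produces
a subcomplex. If $U$ is critical, the step attaches one cell of dimension $n-|U|$.
Otherwise fix $i\in U\setminus L_U$, and pair $F_\sigma$ with its facet
$F_{\sigma\cup\{i\}}$ for $L_U\subseteq\sigma\subseteq U\setminus\{i\}$. Adding these
pairs in order of increasing dimension is a sequence of elementary expansions, which
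preserves the homotopy type.

The process ends with the contractible set $Q$. Attaching cells of dimension at least
$j+2$ does not affect $j$-connectedness, which proves (a). Only a cell of dimension one
can lower the number of components, and it lowers it by at most one. This proves (b).

\proofstep{Local minima.}
Let $w$ be a local minimum with $M(w)=h>0$. Every nonzero $p\in P$ satisfies
$M(p/|p|)\le1/|p|$, so $w/h$ is a local maximum of $|p|^2$ on $P$. By strict convexity
it is a vertex $p_U$ with $|U|=n$. The optimality conditions give $\mu^U\ge0$, and so
$U$ is critical.
\end{proof}

\section{Counting critical sets}
The height of a set is independent of the signs of its multipliers. This makes the
first moment explicit.

\begin{lemma}[Expected number of critical sets]\label{lem:first}
Let $2\le k\le\min\{m,n\}$ and $d=n-k+1$. Let $H\ge0$ be a random variable with
$kH^2\sim\chi^2_d$. For every interval $J$, the expected number of critical sets of
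size $k$ with height in $J$ is at most
\[
 \binom mk\,2^{1-k}\,(Cn/d)^{d/2}\;
 \E\bigl[\mathbf 1_{\{H\in J\}}\Phi(H)^{m-k}\bigr],
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
\proofstep{The height.}
Fix $U$ with $|U|=k$. The point of the affine hull of $(x_i)_{i\in U}$ nearest to the
origin is $p_U/|p_U|^2$. Its norm is $h_U$, and its barycentric coordinates $\nu$ are a
positive multiple of $\mu^U$. Let $\bar x\sim N(0,I_n/k)$ be the mean of these $x_i$.
Let the columns of $E\in\R^{k\times(k-1)}$ be an orthonormal basis of
$\mathbf 1^\perp$, and put $Y=X_U^{\mathsf T}E$, where $X_U$ has rows $x_i$, $i\in U$.
Then $Y$ is a standard Gaussian matrix independent of $\bar x$, and
\[
 \nu=\mathbf 1/k+Eb,\qquad b=-Y^+\bar x,\qquad h_U=|(I-YY^+)\bar x|.
\]
Given $Y$, the variables $b$ and $h_U$ are independent and $kh_U^2\sim\chi_d^2$. Hence
$h_U$ has the law of $H$ and is independent of $\nu$. Given $X_U$, the other
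constraints hold at $p_U$ with probability $\Phi(h_U)^{m-k}$.

\proofstep{The signs.}
Given $Y$, the vector $b$ is centered Gaussian with covariance
$(Y^{\mathsf T}Y)^{-1}/k$. The reciprocal of the first diagonal entry of
$(Y^{\mathsf T}Y)^{-1}$ is the squared distance from one column of $Y$ to the span of
the others. Its law is $\chi^2_{d+1}$. The law of $b$ is rotation invariant, so it is
determined by its first marginal. It follows that $Eb$ has the law of
$\zeta/(\sqrt k\,R)$, where $\zeta$ is standard Gaussian in $\mathbf 1^\perp$ and
$R^2\sim\chi^2_{d+1}$ is independent of $\zeta$. Thus
$\PP(\nu>0)=\PP(\zeta+R\mathbf 1/\sqrt k>0)$.

The density of $R$ is proportional to $t_+^d\varphi(t)$. With $G\sim N(0,I_k)$ we
obtain
\[
 \PP(\nu>0)=
 \frac{\E\bigl[\mathbf 1_{\{G>0\}}(\ip G{\mathbf 1}/\sqrt k)^d\bigr]}{\E(G_1)_+^d}
 \le2^{1-k}\,\frac{\E|G|^d}{\E|G_1|^d}\le2^{1-k}(Cn/d)^{d/2}.
\]
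The last step uses $\E|G|^d\le(k+2d)^{d/2}$ and $\E|G_1|^d\ge(cd)^{d/2}$ for an
absolute $c>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:connected}]
Let $c>0$ be small and $k\ge(1-c)n-1$, so that $d\le cn+2\le k\kappa^2$. The Chernoff
bound gives $\PP(H>\kappa)\le(ek\kappa^2/d)^{d/2}e^{-k\kappa^2/2}$. Since
$\binom mk\le(e\alpha n/k)^k$, the expected number of critical sets of size $k$ and
height above $\kappa$ is at most
\[
 2\Bigl(\frac{\alpha n}{\alpha_0(\kappa)k}\Bigr)^k\Bigl(\frac{C'\kappa n}d\Bigr)^d
\]
for an absolute $C'$. As $c\to0$, the exponential rate of this bound tends to
$\ln(\alpha/\alpha_0(\kappa))<0$, uniformly in $k$. For small $c$ the sum over $k$ is
therefore at most $e^{-cn}$. Apply Markov's inequality and parts (a) and (c) of
Lemma~\ref{lem:morse}, with $j=\lfloor cn\rfloor$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:count}]
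Let $k\in\{n-1,n\}$. The density of $H$ is then at most
$n(1+h)e^{-(n-1)h^2/2}$. The function $f(h)=-h^2/2+(\alpha-1)\ln\Phi(h)$ is concave and
at most $-h^2/2$. Hence
\[
 \E\bigl[\mathbf 1_{\{H\in J\}}\Phi(H)^{m-k}\bigr]
 \le2n\int_J(1+h)e^{h^2/2+nf(h)}\,dh\le Cn\,e^{(n-2)\sup_Jf}.
\]
By Lemma~\ref{lem:first} and Stirling's formula, the expected number of critical sets
of size $k$ with height in $J$ is at most
\begin{equation}\label{eq:first-bound}
 \exp\Bigl(n\sup_{h\in J}\Sigma(\alpha,h)+O(\ln n)\Bigr).
\end{equation}
By concavity, the supremum equals $\Sigma(\alpha,\kappa)$ for $J=(\kappa,\infty)$ or for
$J=(0,\kappa]$. In the first case, use Lemma~\ref{lem:morse}(b) and Markov's inequality.

In the second case, note that a minimizer of $M$ over a component of $S_\kappa$ is a
local minimum of $M$ on the sphere. By Wendel's theorem~\cite{Wendel62},
$\PP(\min M\le0)=2^{1-m}\sum_{i<n}\binom{m-1}i$, which tends to zero for $\alpha>2$. So
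with high probability $N(S_\kappa)$ is at most the number of critical sets of size $n$
with height in $(0,\kappa]$, by Lemma~\ref{lem:morse}(c). Markov's inequality applies
again.
\end{proof}

\part{Isolated components}\label{part:lower}
From now on $\kappa$ is sufficiently large, and $n$ is sufficiently large in terms of
$\kappa$ and $\alpha$. Except in the proof of Corollary~\ref{cor:local}, we assume
$\lambda\le2\ln\kappa$, which gives $\alpha\le\kappa^2e^{\kappa^2/2}$. We fix
\begin{gather*}
 \eta=\kappa^{-1},\qquad k=\lceil(1+\eta)n\rceil,\qquad t=\kappa^{-8},\qquad
 g=\kappa^{-16},\\
 \kappa_1=\kappa-g,\qquad I=[\kappa_1-g,\kappa_1],\qquad
 \varepsilon=e^{-\kappa},\qquad\theta=3\sqrt\varepsilon .
\end{gather*}
The numbers $\varepsilon$ and $\theta$ are smaller than every fixed power of $1/\kappa$.
Let $p_1=(1+o(1))g\varphi(\kappa)$ be the Gaussian measure of $I$.

\section{Witnesses}
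For a unit vector $w$, put $z_i=\ip{x_i}w$ and $u_i=x_i-z_iw$. The $u_i$ are standard
Gaussian vectors in $w^\perp$, independent of the $z_i$.

\begin{definition}[Witness]
Let $w\in\Sph$, let $T\subseteq[m]$ have size $k$, and let $a\in\R^T$ be a unit vector
with positive entries. The triple $(w,T,a)$ is a \emph{witness}, with direction $w$, if
the following hold.
\begin{enumerate}[label=(W\arabic*)]
\item $z_i\in I$ for $i\in T$, and $z_i\le\kappa_1$ for $i\notin T$.
\item $|\sum_{i\in T}a_iu_i|\le1$.
\item For every $\tau\ge\eta/8$, at most $\tau k$ entries of $a$ are at most
$\tau/\sqrt k$.
\item For every unit vector $v\perp w$, at least $\eta n/2$ indices $i\in T$ satisfy
$|\ip{u_i}v|\ge\eta^3/2$.
\end{enumerate}
\end{definition}

\begin{lemma}[A witness is enclosed]\label{lem:trap}
Let $(w,T,a)$ be a witness, and let $w'\in\Sph$ be at angle $\phi\le t$ from $w$. Then
\[
 \sum_{i\in T}a_i\ip{x_i}{w'}\ge(\kappa-\kappa^{-15})\sum_{i\in T}a_i-1 .
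\]
If $\phi=t$, then $|(Xw'-\kappa)_+|\ge\kappa^{-14}\sqrt n$.
\end{lemma}
\begin{proof}
Write $w'=w\cos\phi+v\sin\phi$ with a unit vector $v\perp w$, and put
$y_i=\ip{u_i}v$. For $i\in T$, condition (W1) gives
\begin{equation}\label{eq:step}
 \ip{x_i}{w'}\ge(\kappa-2g)(1-t^2/2)+y_i\sin\phi\ge\kappa-\kappa^{-15}+y_i\sin\phi .
\end{equation}
By (W2), $|\sum_Ta_iy_i|\le1$. This proves the first claim.

By (W4), and by (W3) with $\tau=\eta/8$, at least $\eta n/4$ indices satisfy both
$|y_i|\ge\eta^3/2$ and $a_i>\eta/(8\sqrt k)$. With $y=(y_i)_{i\in T}$, it follows that
\[
 \frac{\eta^5n}{64\sqrt k}\le\sum_Ta_i|y_i|
 =2\sum_Ta_i(y_i)_+-\sum_Ta_iy_i\le2|y_+|+1 .
\]
Thus $|y_+|\ge\eta^5\sqrt n/200$. For $\phi=t$, inequality~\eqref{eq:step} now gives
$|(Xw'-\kappa)_+|\ge|y_+|\sin t-\kappa^{-15}\sqrt k\ge\kappa^{-14}\sqrt n$.
\end{proof}

We measure the set of witnesses by
\[
 Z=\sum_{|T|=k}\iint\mathbf 1\{(w,T,a)\text{ is a witness}\}\,da\,dw,
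\]
where both integrals use uniform probability measures. Let $\beta$ be the standard
Gaussian measure of the unit ball of $\R^{n-1}$.

\begin{lemma}[First moment of the witnesses]\label{lem:EZ}
If $m\ge k$, then $\E Z\ge\frac12\binom mkp_1^k\Phi(\kappa_1)^{m-k}\beta$.
\end{lemma}
\begin{proof}
For a fixed triple, (W1) and (W2) are independent, with probabilities
$p_1^k\Phi(\kappa_1)^{m-k}$ and $\beta$. A uniform $a$ has entries $|G_i|/|G|$, and
$\PP(|G_1|\le\tau)\le0.8\tau$. By the Glivenko--Cantelli theorem, (W3) holds for a
proportion of the vectors $a$ that tends to one. It remains to show that (W4) holds
with conditional probability tending to one.

If (W4) fails at $v$, there is $J\subseteq T$ of size $j=\lceil(1+\eta/2)n\rceil$ such
that $|U_Jv|\le\eta^3\sqrt n$, where $U_J$ has rows $u_i$, $i\in J$. Project the columns
of $U_J$ onto the orthogonal complement of $a|_J$ in $\R^J$. In orthonormal coordinates
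the result is a $(j-1)\times(n-1)$ standard Gaussian matrix. It is independent of the
$z_i$ and of $\sum_Ta_iu_i$, and its least singular value is at most $\eta^3\sqrt n$. By
(F3), this has probability at most $(8\eta^2)^{\eta n/2}$. There are at most
$(11/\eta)^{\eta n/2+1}$ choices of $J$, so the union bound tends to zero.
\end{proof}

\section{The second moment}
Let $z,z'$ be standard normal variables with correlation $q\in(-1,1)$. Put
\[
 r=\sqrt{1-q^2},\qquad \pi(q)=\PP(z'>\kappa_1\mid z>\kappa_1),\qquad
 p_2(q)=\PP(z\in I,\ z'\in I).
\]

\begin{lemma}[Two-point estimates]\label{lem:two}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $q\le1/2$, then $\tail(\kappa_1)\pi(q)\le e^{-2\kappa_1^2/3}$ and
$p_2\le p_1e^{-\kappa^2/18}$.
\item If $q>1/2$, then $\pi(q)\le e^{-\kappa^2r^2/9}$ and
$1-\pi(q)\ge c_0\min\{\kappa r,1\}$ for an absolute $c_0>0$.
\item If $q>1/2$, then $p_2\le p_1g/(\sqrt{2\pi}\,r)$. When $\kappa r\ge1$, the right
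side may be multiplied by $e^{-\kappa^2r^2/18}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $z'=qz+r\xi$ with $\xi$ standard normal and independent of $z$. We have
\[
 \tail(\kappa_1)\pi(q)\le\PP(z+z'>2\kappa_1)=\tail\bigl(\kappa_1\sqrt{2/(1+q)}\bigr).
\]
Both upper bounds on $\pi(q)$ follow from (F1) and $(1-q)/(1+q)\ge r^2/4$. For
$q\le1/2$, the event $z,z'\in I$ forces $\xi\ge\kappa/3$, which completes (a).

Let $q>1/2$. Given $z>\kappa_1$, we have $z\le\kappa_1+r$ with probability at least
$1-e^{-\kappa_1r}$, by (F1). If in addition $\xi\le-1$, then $z'\le\kappa_1$. This
completes (b).

The conditional density of $z'$ is $\varphi((z'-qz)/r)/r$. If $z,z'\in I$ and
$\kappa r\ge1$, then $z'-qz\ge\kappa_1r^2/2-g\ge\kappa r^2/3$. This gives (c).
\end{proof}

The square $Z^2$ is an integral over pairs of witnesses. Let $Z_{\rm near}$ be the part
in which the two directions are at angle at most $6t$. We abbreviate
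$\Sigma(\alpha,\kappa)$ to $\Sigma$.

\begin{proposition}[Second moment of the witnesses]\label{prop:second}
Fix $0<\delta\le1$. If $\kappa$ is sufficiently large and $\Sigma\ge\delta$, then
\[
 \E Z^2\le e^{\varepsilon n}(\E Z)^2,\qquad
 \E Z_{\rm near}\le e^{-(\Sigma-\delta/2)n}(\E Z)^2 .
\]
\end{proposition}
\begin{proof}
Consider triples $(w,T,a)$ and $(w',T',a')$. Put $q=\ip w{w'}$, $\ell=|T\cap T'|$, and
$z_i'=\ip{x_i}{w'}$. By~\eqref{eq:Sigma-approx}, $\ln A\ge\lambda$.

\proofstep{The weights.}
Let $\tilde u_i$ be the projection of $x_i$ onto $\{w,w'\}^\perp$. If both triples are
witnesses, then $\sum_Ta_i\tilde u_i$ and $\sum_{T'}a_i'\tilde u_i$ lie in the unit ball.
These are standard Gaussian vectors in dimension $n-2$ with correlation
$\gamma=\sum_{T\cap T'}a_ia_i'$, independent of all $z_i$ and $z_i'$. Their joint density
is at most $(2\pi)^{-(n-2)}(1-\gamma^2)^{-n/2}$. On the unit ball, the standard Gaussian
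density is within a factor $e^{1/2}$ of its maximum, and the volumes of the unit balls in
dimensions $n-2$ and $n-1$ have ratio $O(\sqrt n)$. So the event has probability at most
$Cn\beta^2(1-\gamma^2)^{-n/2}$.

Let $\omega$ be uniform on the whole unit sphere of $\R^{T'}$. Its $\ell$ shared
coordinates are positive with probability $2^{-\ell}$, and conditionally on this event
they have the same law as those of $a'$. The density of one coordinate $\omega_1$ is at
most $\sqrt k(1-\omega_1^2)^{(k-3)/2}$, and $k-3\ge n$. Since $a|_{T\cap T'}$ has norm at
most one, rotation invariance gives
\[
 \int(1-\gamma^2)^{-n/2}\,da'\le2^\ell\,\E(1-\omega_1^2)^{-n/2}\le2^{\ell+1}\sqrt k .
\]

\proofstep{The values of the constraints.}
A shared index satisfies (W1) for both triples with probability $p_2$. An index in just
one of $T,T'$ does so with probability at most $p_1$. Each of the remaining indices, of
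which there are at least $m-2k$, does so with probability at most
$\Phi(\kappa_1)^2+\tail(\kappa_1)\pi(q)$. Together these remaining indices contribute at
most
\[
 \Phi(\kappa_1)^{2(m-k)}e^{nV(q)},\qquad
 V(q)=\frac{\alpha\tail(\kappa_1)\pi(q)}{\Phi(\kappa_1)^2}+8\tail(\kappa_1)
 =\lambda\pi(q)+o(1).
\]
We may also impose any event that depends only on $(z_i,z_i')_{i\in T\setminus T'}$ and
holds whenever both triples are witnesses. This gives a further factor $D$, its
conditional probability given $z_i\in I$ for $i\in T\setminus T'$. We take $D=1$ until the
last step of the proof.

Two uniform $k$-subsets of $[m]$ share $\ell$ elements with probability at most
$P_\ell=\binom k\ell\frac{k!}{(k-\ell)!}(m-k)^{-\ell}$. By Lemma~\ref{lem:EZ},
\begin{equation}\label{eq:ratio}
 \frac{\E Z^2}{(\E Z)^2}\le Cn^2\;\E_q\sum_{\ell=0}^k
 P_\ell\Bigl(\frac{2p_2}{p_1^2}\Bigr)^\ell e^{nV(q)}D .
\end{equation}
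Here $q$ is the inner product of two uniform unit vectors, and its density is at most
$\sqrt n\,r^{n-3}$. The same bound holds for $Z_{\rm near}$ with $q$ restricted to
$q\ge\cos6t$.

\proofstep{Pairs with $q\le1/2$.}
Since $\alpha\ge\alpha_0(\kappa)$, we have $\alpha p_1\ge g/4$. The binomial theorem and
Lemma~\ref{lem:two}(a) give
\[
 \sum_\ell P_\ell\Bigl(\frac{2p_2}{p_1^2}\Bigr)^\ell
 \le\exp\Bigl(\frac{2k^2p_2}{(m-k)p_1^2}\Bigr)
 \le\exp\bigl(Cn\,g^{-1}e^{-\kappa^2/18}\bigr),\qquad V(q)\le e^{-\kappa^2/7}.
\]
These pairs contribute at most $e^{\varepsilon n/2}$ to~\eqref{eq:ratio}.

\proofstep{The exponent for $q>1/2$.}
Put
\[
 \ell=(1-s)k,\qquad\bar r=\max\{r,g/\sqrt{2\pi}\},\qquad
 \rho=\kappa\bar r,\qquad y=\lambda\rho,
\]
and let $\psi(s)=-2s\ln s-(1-s)\ln(1-s)$. Then $\psi(1)=0$ and
$0\le\psi(s)\le2s\ln(e/s)\le2$. Stirling's formula gives
\[
 P_\ell\le e\sqrt k\;e^{k\psi(s)}\Bigl(\frac k{e(m-k)}\Bigr)^\ell .
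\]
Let $e(\rho)=\rho^2/18$ for $\rho\ge1$ and $e(\rho)=0$ otherwise. By $p_2\le p_1$ and
Lemma~\ref{lem:two}(c),
\[
 \frac k{e(m-k)}\cdot\frac{2p_2}{p_1^2}\le\frac{1+o(1)}{A\bar r}\,\exp(-e(\rho)).
\]
We have $|\ln(A\bar r)|=O(\ln\kappa)$ and $\eta\ln\kappa=o(1)$. Hence each term
of~\eqref{eq:ratio}, including the density of $q$, is at most $\exp(n(F+o(1)))$, where
\[
 F=s\ln\bar r-(1-s)\bigl(\ln A+e(\rho)\bigr)+\lambda\pi(q)+\psi(s)+n^{-1}\ln D .
\]
By~\eqref{eq:A}, $A\bar r\le4y$. With~\eqref{eq:Sigma-approx} and
Lemma~\ref{lem:two}(b), this gives
\begin{equation}\label{eq:F}
 F+\Sigma\le s\ln(4y)+\psi(s)-c_0\lambda\min\{\rho,1\}+n^{-1}\ln D+o(1).
\end{equation}
Since $s\ln(eb/s)\le b$ for all $b>0$, the first two terms sum to at most $4\sqrt y$.
Thus
\begin{equation}\label{eq:F-small}
 F+\Sigma\le4\sqrt y+o(1).
\end{equation}
For pairs at angle at most $6t$ we have $y=o(1)$, which proves the bound on
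$\E Z_{\rm near}$. For the bound on $\E Z^2$, it suffices to show that
$F\le-\min\{\delta/2,1/10\}+o(1)$ for all $q>1/2$ and all $s$.

\proofstep{The range $\rho\ge8$.}
Suppose first that $\rho\ge\sqrt\kappa$. Then $\lambda\pi(q)=o(1)$. If
$1-s\ge54/\kappa$, then $F\le-3+2+o(1)$. Otherwise $s=1-o(1)$, and
$F\le\ln(\sqrt3/2)+o(1)\le-1/10$.

If $8\le\rho\le\sqrt\kappa$, then $\pi(q)\le1/10$ and
\[
 F\le-\tfrac s2\ln\kappa-(1-s)(\lambda+3)+\tfrac\lambda{10}+2\le-1,
\]
because both $\frac12\ln\kappa$ and $\lambda+3$ are at least $\lambda/10+3$.

\proofstep{The range $\rho<8$.}
Here~\eqref{eq:F} gives
$F+\Sigma\le\max\{\ln(4y),0\}+2-c_0y/8+o(1)$. This is at most an absolute constant $C_1$,
and it is at most $o(1)$ when $y$ exceeds an absolute constant $C_2\ge1$. Recall that
$\Sigma\ge\delta$. We therefore have $F\le-\delta/2+o(1)$ when $y\ge C_2$, and also when
$y\le\delta^2/64$, by~\eqref{eq:F-small}.

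Let $\delta^2/64\le y\le C_2$, so that $\lambda\ge\delta^2/512$. If
$\lambda\le\frac12\ln\kappa$, then $\Sigma\ge\ln(3\kappa\lambda)-\lambda-o(1)\ge C_1+1$,
and $F\le-1$. Next choose $s_0=s_0(\delta)>0$ such that
$s\ln(4C_2)+\psi(s)\le\delta/2$ for $s\le s_0$. For such $s$, inequality~\eqref{eq:F}
gives $F\le-\delta/2+o(1)$. In the case that remains,
\[
 s\ge s_0,\qquad\frac{\delta^2}{128\ln\kappa}\le\rho\le\frac{2C_2}{\ln\kappa},
\]
and in particular $\bar r=r\ge t$.

\proofstep{The remaining case.}
We now use the factor $D$. Suppose that both triples are witnesses. By (W1) and (W2),
$\sum_Ta_iz_i'\ge q(\kappa_1-g)\sum_Ta_i-1$. Since $1-q\le r^2$ and
$\sum_Ta_i\le\sqrt k$,
\[
 \sum_{i\in T}a_i(\kappa_1-z_i')\le(\kappa r^2+g)\sqrt k+1\le2\kappa r^2\sqrt k .
\]
All terms are nonnegative by (W1) for $w'$. So at most $sk/4$ of them exceed
$8\kappa r^2/(s\sqrt k)$. By (W3), at most $sk/4$ indices have $a_i\le s/(4\sqrt k)$.
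Consequently at least half of the $sk$ indices of $T\setminus T'$ satisfy
\[
 0\le\kappa_1-z_i'\le32\kappa r^2/s^2 .
\]
This event does not involve $a$ or $a'$. Given the $z_i$, the displayed conditions are
independent, and each has probability at most $13\rho/s^2=o(1)$. Hence
$D\le2^{sk}(13\rho/s^2)^{sk/2}$. Thus $n^{-1}\ln D\to-\infty$ as $\kappa\to\infty$,
uniformly for $s\ge s_0$, and~\eqref{eq:F} gives $F\le-1$.
\end{proof}

\section{From small probability to high probability}
The second moment produces witnesses with probability about $e^{-\varepsilon n}$. The
next lemma moves their directions to exact solutions of a typical instance.

\begin{lemma}[Transfer and repair]\label{lem:transfer}
Let $\mathcal A$ be a Borel set of $m\times n$ matrices with
$\PP(X\in\mathcal A)\ge e^{-\varepsilon n}/8$. With high probability there is
$X'\in\mathcal A$ with $\|X-X'\|_F\le\theta\sqrt n$ that has the following property. For
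every $w\in\Sph$ with $X'w\le\kappa_1$ there is $v\in\R^n$ such that
\[
 |v|\le2\theta,\qquad X(w+v)\le\kappa-g/2 .
\]
In particular, $(w+v)/|w+v|\in S_\kappa$.
\end{lemma}
\begin{proof}
By (F2), the distance from $X$ to $\mathcal A$ is less than $\theta\sqrt n$, except with
probability $8e^{-5\varepsilon n/4}$. This gives $X'$.

\proofstep{A norm inequality.}
Let $j=\lfloor n/\kappa^3\rfloor$. There are at most $e^{2n/\kappa}$ sets of at most $j$
rows. By (F3) with $s=\sqrt n/4$, with high probability every such submatrix of $X$ has
all singular values in $[\sqrt n/2,3\sqrt n/2]$. We use the block decomposition
of~\cite{CRT06}. Split $\mu\in\R^m$ into blocks $\mu^0,\mu^1,\ldots$ of $j$ coordinates,
in order of decreasing magnitude. Then $\sum_{l\ge1}|\mu^l|\le\|\mu\|_1/\sqrt j$, and
\[
 \tfrac12\sqrt n\,|\mu^0|\le|X^{\mathsf T}\mu|+\tfrac32\sqrt n\sum_{l\ge1}|\mu^l|.
\]
It follows that $|\mu|\le2|X^{\mathsf T}\mu|/\sqrt n+4\|\mu\|_1/\sqrt j$.

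\proofstep{The repair.}
Let $X'w\le\kappa_1$ and $f=(Xw-\kappa_1)_+$. Then $|f|\le\theta\sqrt n$. By the minimax
theorem, with $\mu$ ranging over probability vectors,
\[
 \min_{|v|\le2\theta}\max_i\bigl(f_i+\ip{x_i}v\bigr)
 =\max_\mu\bigl(\ip\mu f-2\theta|X^{\mathsf T}\mu|\bigr)\le4\theta\sqrt{n/j}\le g/2 .
\]
A minimizer $v$ satisfies $X(w+v)\le\kappa_1+g/2=\kappa-g/2$. Finally,
$\kappa|w+v|\ge\kappa-2\theta\kappa\ge\kappa-g/2$.
\end{proof}

\begin{proposition}[Many enclosed solutions]\label{prop:caps}
Fix $0<\delta\le1$. If $\kappa$ is sufficiently large and $\Sigma\ge\delta$, then with
high probability there are at least $e^{(\Sigma-\delta)n}$ disjoint closed caps of radius
$\kappa^{-8}$ with the following properties. Each cap contains a point of $S_\kappa$. On
each cap, $M\ge\kappa-\kappa^{-14}$. At every point $w'$ of the boundary of a cap,
\[
 \sum_i(\ip{x_i}{w'}-\kappa)_+^2\ge\tfrac14\kappa^{-28}n .
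\]
\end{proposition}
\begin{proof}
Take a maximal set of witness directions with pairwise angles at least $3t$, and let $R$
be its size. The witness directions can be partitioned into $R$ pieces of diameter at most
$6t$. By the Cauchy--Schwarz inequality, $Z^2\le RZ_{\rm near}$.

By Proposition~\ref{prop:second} and the Paley--Zygmund inequality, $Z\ge\E Z/2$ with
probability at least $e^{-\varepsilon n}/4$. By Markov's inequality,
$Z_{\rm near}>8e^{\varepsilon n}\E Z_{\rm near}$ with probability at most
$e^{-\varepsilon n}/8$. So with probability at least $e^{-\varepsilon n}/8$,
\[
 R\ge\tfrac1{32}e^{(\Sigma-\delta/2-\varepsilon)n}\ge e^{(\Sigma-\delta)n}.
\]

Let $\mathcal A$ be the set of matrices with this many separated witness directions, and
take $X'$ from Lemma~\ref{lem:transfer}. The caps of radius $t$ about these directions are
disjoint. Each contains a point of $S_\kappa$, at angle at most $3\theta$ from its center.
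Lemma~\ref{lem:trap} applies to $X'$. Replacing $X'$ by $X$ changes the left side of each
of its inequalities by at most $\theta\sqrt n$. The second inequality gives the boundary
estimate. By (W3) with $\tau=1/2$, we have $\sum_Ta_i\ge\sqrt k/4$, so the first inequality
gives $M\ge\kappa-\kappa^{-14}$ on the cap.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:count}]
We may assume that $\delta\le1$. There is nothing to prove unless $\Sigma\ge\delta$, and
then $\lambda\le2\ln\kappa$. Each cap of Proposition~\ref{prop:caps} meets $S_\kappa$ while
its boundary does not, so it contains a component.

For the stated range of densities, note that $\ln A-\lambda$ is concave in $\alpha$. It
equals $\ln(1+\delta)-o(1)$ at the left endpoint and tends to infinity with $\kappa$ at the
right endpoint. By~\eqref{eq:Sigma-approx}, $\Sigma\ge2\delta/3$ throughout the range. Apply
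Proposition~\ref{prop:caps} with $\delta/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
For (a), define $\kappa'$ by $\alpha=(1+\delta/2)\alpha_0(\kappa')$. Then
$\kappa'^2-\kappa^2$ is bounded below by a positive function of $\delta$, so
$\kappa'-\kappa'^{-14}>\kappa$. Also $\Sigma(\alpha,\kappa')=\ln(1+\delta/2)+o(1)$.
Proposition~\ref{prop:caps} at level $\kappa'$ gives exponentially many components of
$S_{\kappa'}$ on which $M>\kappa$. Each contains a local minimum of $M$.

For (b), suppose first that $\lambda\le2\ln\kappa$. Then
\[
 \alpha\le(2\sqrt{2\pi}+o(1))\,\kappa\ln\kappa\;e^{\kappa^2/2}
 <2e\,\kappa\ln\kappa\;e^{\kappa^2/2}\le\alpha_0(\kappa+\Delta),
\]
and Theorem~\ref{thm:connected} applies to $S_{\kappa+\Delta}$. If $\lambda>2\ln\kappa$, then
$\Sigma(\alpha,\kappa)<0$, while $\Sigma(\alpha,\kappa')>0$ for the level $\kappa'>\kappa$
defined above. By concavity, $\Sigma(\alpha,h)\le\Sigma(\alpha,\kappa)$ for $h\le\kappa$.
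The bound~\eqref{eq:first-bound} and the argument after it show that $S_\kappa$ is empty
with high probability.
\end{proof}

\part{Typical solutions}\label{part:typical}

\section{The volume and the planted model}
We keep the parameters of Part~\ref{part:lower}. The expected volume of $S_\kappa$ is
$\Phi(\kappa)^m$. We first show that the actual volume is not much smaller.

\begin{lemma}[Volume]\label{lem:volume}
If $\lambda\le\ln\kappa$, then $\vol(S_\kappa)\ge\Phi(\kappa)^me^{-n/\kappa^{14}}$ with high
probability.
\end{lemma}
\begin{proof}
\proofstep{A second moment.}
Let $Z_0=\vol(S_{\kappa_1})$. With $V$ as in the proof of Proposition~\ref{prop:second}, we
have $\E Z_0^2\le(\E Z_0)^2\,\E_qe^{nV(q)}$. As before, the range $q\le1/2$ contributes at
most $e^{\varepsilon n/2}$ to the last expectation. For $q>1/2$ put $\rho=\kappa r$. By
Lemma~\ref{lem:two}(b), the exponent, including the density of $q$, is at most
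\[
 \ln\bigl(\max\{\rho,1/2\}/\kappa\bigr)+e^{-\rho^2/9}\ln\kappa+o(1).
\]
This is at most $-\ln2+o(1)$ for $\rho\le1/2$. It is at most
$(e^{-1/36}-0.99)\ln\kappa+o(1)$ for $1/2\le\rho\le\kappa^{1/100}$, and at most
$\ln(\sqrt3/2)+o(1)$ for larger $\rho$. All three bounds are negative. Thus
$Z_0\ge\Phi(\kappa_1)^m/2$ with probability at least $e^{-\varepsilon n}/4$.

By Lemma~\ref{lem:transfer}, with high probability there is $W\subseteq\Sph$ with
\[
 \vol(W)\ge\tfrac12\Phi(\kappa_1)^m\ge\Phi(\kappa)^m\exp(-Cn\kappa g\ln\kappa)
\]
such that every $w\in W$ has a vector $v$ with $|v|\le2\theta$ and $X(w+v)\le\kappa-g/2$.

\proofstep{Smoothing.}
With high probability $|x_i|\le2\sqrt n$ for all $i$. Fix such an $X$. Let
$\sigma=\kappa^{-18}$ and $\xi\sim N(0,\sigma^2I_n/n)$, and put
\[
 K=\{p:|p|\le2\sigma,\ |\ip{x_i}p|\le g/4\text{ for all }i\}.
\]
By (F5), for $|v|\le2\theta$,
\[
 \PP(\xi\in v+K)\ge e^{-2\theta^2n/\sigma^2}
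 \Bigl(\bigl(1-2\tail(\kappa^2/8)\bigr)^m-e^{-n/2}\Bigr)\ge e^{-n/\kappa^{15}}.
\]
Let $w\in W$ with its vector $v$. If $\xi\in v+K$, then $X(w+\xi)\le\kappa-g/4$ and
$|w+\xi|\ge1-3\sigma$. Since $3\sigma\kappa\le g/4$, the direction of $w+\xi$ lies in
$S_\kappa$. When $w$ is uniform on the sphere, so is this direction. Hence
$\vol(S_\kappa)\ge\vol(W)e^{-n/\kappa^{15}}$, which proves the lemma.
\end{proof}

Let $B\subseteq S_\kappa$ be a random set, and suppose that
$\PP(w\in B\mid w\in S_\kappa)\le\epsilon_n$ for almost every fixed $w$. Then
$\E\vol(B)\le\epsilon_n\Phi(\kappa)^m$. For $\lambda\le\ln\kappa$, Markov's inequality and
Lemma~\ref{lem:volume} give, with high probability,
\begin{equation}\label{eq:plant}
 \vol(B)\le n\epsilon_ne^{n/\kappa^{14}}\vol(S_\kappa).
\end{equation}
Conditioning on $w\in S_\kappa$ truncates each $z_i=\ip{x_i}w$ at $\kappa$. It preserves
independence and does not change the law of the $u_i$.

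\section{The giant component and shattering}

\begin{proof}[Proof of Theorem~\ref{thm:typical}(a)]
\proofstep{Directions select components.}
For $y\in\Sph$ let $P(y)=\{p:Xp\le\kappa,\ \ip py>1\}$, and let $\mathcal Y$ be the set of
$y$ with $P(y)\ne\varnothing$. The set $P(y)$ is convex and lies outside the unit ball. For
$y\in\mathcal Y$, its radial projection therefore lies in one component $S(y)$ of
$S_\kappa$. A point of $P(y)$ belongs to $P(y')$ for all $y'$ near $y$, so $S(y)$ is constant
along paths in $\mathcal Y$. If $w\in S_\kappa\cap\mathcal Y$, then $w\in S(w)$, because the
segment from $w$ to a point of $P(w)$ projects into $S_\kappa$.

\proofstep{One direction.}
Fix a two-dimensional subspace $\Pi$ and a unit vector $y\in\Pi$. Let $\mathcal E_y$ be the
event that no $v\perp\Pi$ satisfies $X((1+\kappa^{-3})y+v)\le\kappa$. Outside this event,
$\mathcal Y$ contains every unit vector of $\Pi$ within angle $\kappa^{-2}$ of $y$. We claim
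that $\PP(\mathcal E_y)\le e^{-n/\kappa^3}$.

Put $\zeta=Xy$ and $b=\kappa\mathbf 1-(1+\kappa^{-3})\zeta$. Let $\Gamma$ be the
$(n-2)\times m$ matrix whose columns are the projections of the $x_i$ onto $\Pi^\perp$. It is
independent of $\zeta$. By Farkas' lemma, $\mathcal E_y$ implies that $\Gamma\mu=0$ for some
$\mu$ in
\[
 K=\{\mu\ge0:|\mu|=1,\ \ip\mu b\le0\}.
\]
With $\tau=\kappa/\sqrt2$, every $\mu\in K$ satisfies
$\ip G\mu\le\ip{G-\tau b}\mu\le|(G-\tau b)_+|$. Let $f(\zeta)=\E_G|(G-\tau b)_+|$.

Each coordinate of $G-\tau b$ is normal with mean $-\tau\kappa$ and variance
$s^2=\kappa^2/2+1+o(1)$. The ratio $h=\tau\kappa/s$ satisfies $h^2=\kappa^2-2+o(1)$. By
(F1), the second moment of the positive part of this coordinate is at most
\[
 2s^2\tail(h)/h^2=(e+o(1))\tail(\kappa).
\]
Since $\lambda\le1/3$, we obtain $\E f\le0.96\sqrt n$. The function $f$ is
$\kappa$-Lipschitz. By (F2), $f\le0.98\sqrt n$ except with probability $e^{-cn/\kappa^2}$,
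for an absolute $c>0$. Fix such a $\zeta$ with $K\ne\varnothing$. By (F4), the
$1$-Lipschitz function $\min_{\mu\in K}|\Gamma\mu|$ of $\Gamma$ has mean at least
$0.01\sqrt n$. By (F2), it vanishes with probability at most $e^{-cn}$. This proves the
claim.

\proofstep{A geodesic from a planted solution.}
Let $e_1$ be the first coordinate vector. By the claim and a union bound over $O(\kappa^2)$
directions, a fixed great circle through $e_1$ lies in $\mathcal Y$ with high probability.
Then $S(e_1)=S(-e_1)$.

Let $B$ be the set of $w\in S_\kappa$ for which the geodesic from $w$ to the nearer of
$\pm e_1$ is not contained in $\mathcal Y$. With high probability
$S_\kappa\setminus B\subseteq S(e_1)$. Fix $w\ne\pm e_1$, let
$\Pi=\operatorname{span}(w,e_1)$, and let $y$ lie on this geodesic. Then $\ip yw\ge0$. So the
event $\mathcal E_y$ is increasing in each $z_i$ when the $u_i$ are fixed. Truncation at
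$\kappa$ makes the $z_i$ stochastically smaller, and hence
$\PP(\mathcal E_y\mid w\in S_\kappa)\le\PP(\mathcal E_y)$. It follows that
$\PP(w\in B\mid w\in S_\kappa)\le C\kappa^2e^{-n/\kappa^3}$. Now~\eqref{eq:plant} gives
$\vol(B)\le e^{-n/\kappa^4}\vol(S_\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}(b)]
Put $\phi=1/(2\kappa)$. Let $B$ be the set of $w\in S_\kappa$ that have another solution at
angle exactly $\phi$. Fix $w$ and condition on $w\in S_\kappa$.

Each index satisfies $z_i\ge\kappa-1/(4\kappa)$ with probability at least
$\varphi(\kappa)/(4\kappa)\ge\tail(\kappa)/4$. If $\lambda\ge C$ and $C$ is large, the Chernoff
bound gives at least $N=\lceil Cn/8\rceil$ such indices, except with probability $e^{-n}$.
The halfspaces $\{u\in w^\perp:\ip uv>1\}$, for unit $v\perp w$, have Gaussian measure
$\tail(1)$ and form a class of VC dimension at most $n$. By the $\epsilon$-net
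theorem~\cite{BEHW89}, $N$ independent samples miss one of them with probability at most
\[
 2(2eN/n)^n\,2^{-\tail(1)N/2},
\]
which is at most $e^{-n}$ for large $C$. Outside these two events, every
$w'=w\cos\phi+v\sin\phi$ has an index $i$ with
\[
 \ip{x_i}{w'}\ge\Bigl(\kappa-\frac1{4\kappa}\Bigr)\Bigl(1-\frac{\phi^2}2\Bigr)+\sin\phi
 \ge\kappa-\frac3{8\kappa}+\sin\phi>\kappa .
\]
Thus $\PP(w\in B\mid w\in S_\kappa)\le2e^{-n}$. By~\eqref{eq:plant},
$\vol(B)\le e^{-n/2}\vol(S_\kappa)$ with high probability.

A component that is not contained in $B$ lies in a cap of radius $\phi$, so its volume is at
most $(2\kappa)^{-(n-1)}$. Since $\lambda\le\ln\kappa$, Lemma~\ref{lem:volume} gives
$\vol(S_\kappa)\ge\kappa^{-n}e^{-o(1)n}$. The ratio is at most $2^{-n}e^{o(1)n}\le e^{-n/2}$.
\end{proof}

\end{document}
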